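# Bit Thresholds for Benign Overfitting with Quantized Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features (RFF) turn learning with the Gaussian kernel into a linear problem, and rounding each feature to $b$ bits makes that problem cheap to store. Quantizers for RFF, such as the Lloyd-Max (LM) quantizer of Li and Li (2021), are usually judged by how closely they imitate full precision. In this paper, we ask whether rounding can do something that full precision cannot, namely take the place of the ridge penalty.

It can, and we determine exactly how many bits should be kept. Consider $n$ noisy samples on the unit sphere of $\mathbb R^d$, with $d\ge3$ fixed, and any number $m\gg n\log n$ of LM-quantized features. Minimum-norm least squares is consistent if and only if
$$b-\frac{\log_2 n}{d-1}\to\infty\qquad\text{and}\qquad b=o\big(n^{1/(d-1)}\log n\big).$$
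In this window the estimator fits every noisy label and still learns every square-integrable target. The same holds for uniform rounding. Stochastic rounding has the same upper threshold and no lower threshold. Thus, at any fixed number of bits, stochastic rounding is consistent and LM quantization is not.

## 1 Introduction

Large feature matrices are often stored at low precision, and large models are often trained until they fit their data exactly. The first practice perturbs the features slightly, while the second makes the predictor sensitive to slight perturbations. We study how the two interact for the Gaussian kernel.

### 1.1 Random Fourier Features (RFF) and Quantization

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, where $d\ge3$, and put $D=d-1$. Fix $\gamma>0$ and let $K(x,x')=e^{-\gamma^2\|x-x'\|^2/2}$. For independent $w\sim N(0,I_d)$ and $\tau\sim\mathrm{uniform}(0,2\pi)$, the feature $\sqrt2\cos(\gamma w^Tx+\tau)$ has covariance $K$ (Rahimi and Recht, 2007). Given a quantizer $Q$ with $L=2^b$ levels and $m$ independent pairs $(w_j,\tau_j)$, define
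$$\phi_j(x)=\sqrt2\,Q\big(\cos(\gamma w_j^Tx+\tau_j)\big),\qquad Z(x)=m^{-1/2}\big(\phi_1(x),\dots,\phi_m(x)\big).$$

Zhang et al. (2019) used stochastic rounding (StocQ) for $Q$. Li and Li (2021) observed that the cosine has the arcsine density $1/(\pi\sqrt{1-z^2})$ for every $\gamma$. They proposed LM-RFF, the deterministic quantizer with the least mean squared error under this density. In their experiments it clearly outperforms StocQ for small $b$.

### 1.2 Ridgeless Regression and Benign Overfitting

Given data $(x_i,y_i)_{i=1}^n$, the ridgeless estimator is $\hat f(x)=\langle\hat\theta,Z(x)\rangle$, where $\hat\theta$ has the smallest norm among the minimizers of $\sum_i(\langle\theta,Z(x_i)\rangle-y_i)^2$. An estimator *overfits benignly* if it interpolates noisy labels and is nevertheless consistent.

In fixed dimension, standard kernels do not overfit benignly (Rakhlin and Zhai, 2019; Buchholz, 2022; Beaglehole et al., 2023). Medvedev et al. (2024) reach this conclusion for the Gaussian kernel under a Gaussian universality ansatz.

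The known remedy is a "smooth plus spiky" kernel, whose spike acts as a ridge (Bartlett et al., 2021). The closest work to ours is Haas et al. (2023). They add a narrow Laplace spike to a smooth kernel and realize spikes by small oscillations in an activation function. Their main consistency theorem is a sufficient condition at infinite width. In dimension $D$, it takes a spike of width below $n^{-2/D}$, the smallest distance between samples, and of height much larger than $n^{-1/4}$.

Stochastic rounding is known to add a diagonal term to the expected kernel matrix (Zhang et al., 2019) and to lift small singular values (Dexter et al., 2025; Ma et al., 2026). Those results use independent rounding errors. Under a deterministic quantizer, the $n$ errors of one feature are functions of only $d+1$ random numbers.

### 1.3 Summary of Contributions

We show that deterministic rounding supplies a spike by itself, of width about $2^{-b}$ and height about $4^{-b}$. Theorem 4.1 gives necessary and sufficient conditions on $b$ for this spike to produce consistency. It goes beyond the result of Haas et al. in three ways.

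- The spike need only be narrower than the typical distance $n^{-1/D}$ between neighbors, and this is necessary.
- Its height may be as small as $\exp(-o(n^{1/D}\log n))$, and no smaller.
- The result holds for finitely many features, as soon as $m\gg n\log n$.

Theorem 4.2 gives convergence of the squared risk, and Theorem 4.3 treats StocQ.

Throughout, $c,C>0$ denote constants that may change from line to line. They may depend on $d$, $\gamma$, the data distribution and the family of quantizers, but not on $n,m,b$. All proofs are in Appendix A.

## 2 The Harmonics of Quantized RFF

### 2.1 Regular Quantizers

**Definition 2.1.** A family $(Q_b)_{b\ge1}$ is *regular* if, for some constant $A$, each $Q_b$ divides $[-1,1]$ into $L=2^b$ intervals of positive length at most $A/L$, and maps each interval to its midpoint or to its centroid under the arcsine law.

Uniform rounding is regular by definition. The same is true of the quantizer we mainly care about.

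**Lemma 2.1.** *The LM-RFF quantizers form a regular family.*

Except when discussing StocQ, we take $Q=Q_b$ from a fixed regular family.

### 2.2 Harmonic Expansion

Write $g(t)=Q(\cos t)=\sum_{k\ge0}a_k\cos kt$. Averaging first over $\tau$ and then over $w$ gives the known formula for periodic features (Boufounos et al., 2017; Schellekens and Jacques, 2020):
$$\mathbb E\langle Z(x),Z(x')\rangle=2a_0^2+\sum_{k\ge1}a_k^2K(x,x')^{k^2}.\tag{1}$$
We also define
$$\omega(s)=\frac1\pi\int_0^{2\pi}(g(t+s)-g(t))^2dt=4\sum_{k\ge1}a_k^2\sin^2(ks/2),$$
so that $\mathbb E\|Z(x)-Z(x')\|^2=\mathbb E\,\omega(\gamma w^T(x-x'))$.

**Lemma 2.2.** *The following hold.*

1. *We have $c\le a_1\le C$ and $\sum_{k\ne1}a_k^2\le CL^{-2}$.*
2. *For all $s$, $\omega(s)\le C|s|(|s|+1/L)$. For $|s|\le c$, $\omega(s)\ge c|s|/L$.*
3. *There is a constant $C_1$ such that, for all $M\ge L$,*
$$\sum_{k\le M}k^2a_k^2\le\frac{CM}L,\qquad\sum_{k>M}a_k^2\le\frac C{LM},\qquad\sum_{M<k\le C_1M}a_k^2\ge\frac c{LM}.$$
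4. *If $L\to\infty$ and $M=o(L)$, then $\sum_{k\le M,\,k\ne1}a_k^2=o(L^{-2})$.*

In words, the rounding error has energy of order $L^{-2}$, carried by harmonics of order $L$.

For a cutoff $M\ge1$, write $Z=U+H$, where $U$ is built from the harmonics $k\le M$ and $H$ from the rest. Formula (1) holds for each part with the corresponding terms. The next lemma shows that a subspace of dimension $n$ captures little of $H(x)$ at a new point.

**Lemma 2.3.** *Let $T=\sum_{k>M}a_k^2$. Let $P$ be a random orthogonal projection of rank at most $n$, which may depend on the features. If $x$ has a bounded density on $\mathbb S$ and is independent of $P$ and the features jointly, then*
$$\mathbb E\|PH(x)\|^2\le CT\sqrt{nM^{-D}+n/m}.$$

## 3 The Quantized Gram Matrix

The implicit ridge $L^{-2}$ can be far smaller than the Monte Carlo error of a kernel entry. We therefore need a multiplicative lower bound on the Gram matrix.

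We use leverage scores and matrix concentration, as in Avron et al. (2017), and we down-weight features of high leverage, an idea of Cohen et al. (2015). The weights appear only in the analysis. Put $J=\lceil n^{1/D}\rceil$ and $\zeta_n=n/(J!)^2$. For $\xi\in\mathbb R^d$ with $\|\xi\|=e^{t-2}$, let
$$\psi(\xi)=e^{-Jt_+^2}\,\mathbf 1\{t\le2\},\qquad t_+=\max(t,0).$$
Thus $\psi=1$ when $\|\xi\|\le e^{-2}$, and $\psi=0$ when $\|\xi\|>1$.

Fix at most $n+1$ distinct points $x_i\in\mathbb S$. For a real vector $\alpha$, define
$$F_\alpha(\xi)=\sum_i\alpha_ie^{\mathrm i\xi^Tx_i},\qquad\mathcal I(\alpha)=\int\psi|F_\alpha|^2d\xi.$$

**Lemma 3.1.** *For all $\alpha$ and $\xi$,*
$$\psi(\xi)|F_\alpha(\xi)|^2\le Cn\big(\mathcal I(\alpha)+\zeta_n\|\alpha\|^2\big).$$

Let $r_i=\min_{j\ne i}\|x_i-x_j\|$ and $\eta_i=\min(1,Lr_i)$. The number $\eta_i$ measures how well the quantizer separates $x_i$ from its nearest neighbor.

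**Proposition 3.2.** *Suppose that $\sum_i1/\eta_i\le5n$. With probability at least $1-(n+1)e^{-cm/n}$ over the features, every $\alpha$ satisfies*
$$\Big\|\sum_i\alpha_iZ(x_i)\Big\|^2+\zeta_n\|\alpha\|^2\ \ge\ c_0\Big(\mathcal I(\alpha)+L^{-2}\sum_i\eta_i\alpha_i^2\Big),\tag{2}$$
*where $c_0>0$ is a constant.*

A close pair of points weakens (2) only in its own two coordinates. This is what lets us work at the typical spacing of the data instead of the minimal spacing.

## 4 Theoretical Analysis of Ridgeless Regression

Let $(x_i,y_i)_{i=0}^n$ be i.i.d. and independent of the features, with $x_0$ the test point. We assume that $\mathbb Ey^2<\infty$ and that the law $\mu$ of $x$ has a density on $\mathbb S$ bounded above and away from zero. Put $f^*(x)=\mathbb E[y\mid x]$.

We call $\hat f$ *consistent* if $\hat f(x_0)-f^*(x_0)\to0$ in probability. For labels $\pm1$, this implies that $\operatorname{sign}\hat f$ attains the Bayes error in the limit. The parameters $b=b_n$ and $m=m_n$ are deterministic, and we always assume
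$$m/(n\log n)\to\infty.$$

### 4.1 LM and Uniform Quantization

**Theorem 4.1 (Bit window).** *Let the quantizers be regular, and consider the conditions*
$$2^b/n^{1/D}\to\infty,\qquad b/(n^{1/D}\log n)\to0.\tag{3}$$

*(a) If both hold, then $\hat f$ interpolates the training data with probability tending to one, and $\hat f$ is consistent.*

*(b) Suppose that $y=f^*(x)+\epsilon$ with independent noise $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$. If either condition fails, then $\hat f$ is not consistent, whatever $f^*$ is. This includes unquantized features, $b=\infty$.*

The two failures have different causes. With too few bits, a test point close to a training point inherits its noise. With too many bits, the estimator reproduces smooth functions down to the scale $n^{-1/D}$, which leaves too few samples to average the noise.

After giving up a logarithmic factor at the upper end, we also obtain convergence of the usual excess risk.

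**Theorem 4.2 (Squared risk).** *For regular quantizers, if $2^b/n^{1/D}\to\infty$ and $b\le n^{1/D}$, then $\int(\hat f-f^*)^2d\mu\to0$ in probability.*

### 4.2 StocQ

StocQ rounds each cosine without bias to one of its two neighbors in the uniform $L$-point grid on $[-1,1]$. The roundings are independent across features and points, including the test point.

**Theorem 4.3 (StocQ).** *For StocQ, both parts of Theorem 4.1 hold with the first condition in (3) removed.*

**Remark 4.1.** At fixed $b$, Theorems 4.1 and 4.3 rank the two schemes in the opposite order from the experiments of Li and Li (2021). There is no contradiction. Our results concern unregularized fits with more features than samples, as $n\to\infty$ in fixed dimension.

## 5 Conclusion

Rounding random Fourier features can replace explicit regularization. For LM-RFF and uniform rounding, this happens exactly in the window (3), which opens at about $(\log_2n)/(d-1)$ bits. For StocQ, one bit is enough.

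We have not determined whether $m\gg n$ suffices, or whether Theorem 4.2 extends to the whole window. The LM$^2$-RFF quantizer of Li and Li is not covered by our analysis.

## References

- H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *ICML*.
- P. Bartlett, A. Montanari and A. Rakhlin (2021). Deep learning: a statistical viewpoint. *Acta Numerica*.
- D. Beaglehole, M. Belkin and P. Pandit (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. arXiv:2205.13525.
- P. Boufounos, S. Rane and H. Mansour (2017). Representation and coding of signal geometry. *Information and Inference*.
- S. Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.
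- G. Dexter, C. Boutsikas, L. Ma, I. Ipsen and P. Drineas (2025). Stochastic rounding implicitly regularizes tall-and-thin matrices. *SIAM J. Matrix Anal. Appl.*
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- K. Jetter, J. Stöckler and J. Ward (1999). Error estimates for scattered data interpolation on spheres. *Math. Comp.*
- X. Li and P. Li (2021). Quantization algorithms for random Fourier features. arXiv:2102.13079.
- L. Ma, T. Yu and P. Drineas (2026). Stochastic rounding increases small singular values. arXiv:2606.00312.
- M. Medvedev, G. Vardi and N. Srebro (2024). Overfitting behaviour of Gaussian kernel ridgeless regression: varying bandwidth or dimensionality. arXiv:2409.03891.
- F. Narcowich and J. Ward (1991). Norms of inverses and condition numbers for matrices associated with scattered data. *J. Approx. Theory*.
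- A. Rahimi and B. Recht (2007). Random features for large-scale kernel machines. *NIPS*.
- A. Rakhlin and X. Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- V. Schellekens and L. Jacques (2020). Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. arXiv:2004.06560.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- J. Zhang, A. May, T. Dao and C. Ré (2019). Low-precision random Fourier features for memory-constrained kernel approximation. *AISTATS*.

## A Proofs

### A.1 Lemma 2.1

We may assume $L\ge8$. An optimal quantizer has levels $q_1<\dots<q_L$ that are the centroids of their cells. Let $p_i$ be the cell probabilities, and consider a cell of length $s$.

One endpoint of this cell is at least $s/2$ from its level. Create a new level at that endpoint and assign to it the part of the cell within distance $s/8$. Since the arcsine density is at least $1/\pi$, the distortion falls by at least $s^3/(64\pi)$.

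Fewer than $L/4$ indices have $p_i>4/L$, and fewer than $L/4$ have $q_{i+1}-q_i>8/L$. Hence some other cell $i<L$ has neither property. Delete $q_i$ and send its cell to $q_{i+1}$. By the centroid property, this costs $p_i(q_{i+1}-q_i)^2\le256/L^3$.

The modified map has at most $L$ values, so optimality gives $s^3/(64\pi)\le256/L^3$. ∎

### A.2 Lemma 2.2

Put $\Delta(t)=g(t)-\cos t$, so that $|\Delta|\le A/L$. Any finite number of values of $b$ can be absorbed into the constants.

*Part 1.* Parseval's identity for $\Delta$ gives $(a_1-1)^2+\sum_{k\ne1}a_k^2\le CL^{-2}$. Also $a_1>0$ for every $b$, because $Q$ is nondecreasing and nonconstant.

*Part 2.* We have $|g(t+s)-g(t)|\le|s|+2A/L$. The total variation of $g$ over a period is at most 4, so $\int_0^{2\pi}|g(t+s)-g(t)|\,dt\le4|s|$. These two bounds give the upper estimate.

For large $L$, the jumps of $g$ in $[\pi/3,2\pi/3]$ have total size at least $1/2$. Their squares therefore sum to at least $1/(4L)$. Since $g$ is monotone on $[0,\pi]$, a squared increment there is at least the sum of the squared jumps it crosses. Integrating gives $\omega(s)\ge|s|/(4\pi L)$ for $|s|\le1$. For each remaining $L$, use one jump in $(0,\pi)$ and small $|s|$.

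*Part 3.* The first bound follows from $\omega(1/M)\le C/(LM)$. For the second, average $\omega$ over $[0,2/M]$, on which $4\sin^2(ks/2)$ has mean at least 1 when $k>M$. For the third, Part 2 and the first two bounds give, for small $\delta$,
$$\frac{c\delta}{LM}\le\omega(\delta/M)\le\frac{C\delta^2}{LM}+4\sum_{M<k\le C_1M}a_k^2+\frac C{C_1LM}.$$
Choose $\delta$ small and then $C_1$ large.

*Part 4.* Fix $\delta>0$. The cells of $Q$ correspond to intervals of $t\in[0,\pi]$. Those contained in $[\delta,\pi-\delta]$ have length $O_\delta(1/L)$, and they cover all but measure $2\delta+o(1)$. On each of them, the mean of $\Delta$ is zero for a centroid level and $O_\delta(L^{-2})$ for a midpoint level.

Let $\Delta_0$ equal $\Delta$ minus its mean on each such interval, and zero elsewhere. Then
$$\|\Delta-\Delta_0\|_{L^2[0,\pi]}^2\le(C\delta+o(1))L^{-2}.$$
The primitive $\int_0^t\Delta_0$ vanishes at $0$ and $\pi$ and is uniformly $O_\delta(L^{-2})$. By integration by parts and Bessel's inequality, the squared cosine coefficients of $\Delta_0$ with $k\le M$ sum to $O_\delta(M^2L^{-4})=o(L^{-2})$. Now let $\delta\to0$. ∎

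### A.3 Lemma 2.3

Let $x'$ be an independent copy of $x$, and put $\Sigma=\mathbb E_x[H(x)H(x)^T]$. Then
$$\mathbb E_x\|PH(x)\|^2=\operatorname{tr}(P\Sigma)\le\sqrt n\,\|\Sigma\|_F,\qquad\mathbb E\|\Sigma\|_F^2=\mathbb E\langle H(x),H(x')\rangle^2.$$
Given $x,x'$, this inner product is an average of $m$ i.i.d. terms. By (1), its mean lies in $[0,TK(x,x')^{M^2}]$. The squared mean therefore has expectation at most $CT^2M^{-D}$.

To bound the variance, condition instead on $(w,\tau)$. Because $d\ge3$, projections of $x$ onto unit vectors have uniformly bounded densities. So the phases of $x$ and $x'$ modulo $2\pi$ are independent, with densities at most $C(1+1/\|w\|)$. The second moment of one term is thus at most
$$CT^2\,\mathbb E(1+1/\|w\|)^2\le CT^2,$$
again using $d\ge3$. Hence $\mathbb E\|\Sigma\|_F^2\le CT^2(M^{-D}+1/m)$, and Jensen's inequality finishes the proof. ∎

### A.4 Lemma 3.1 & Proposition 3.2

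**Proof of Lemma 3.1.** Since all $x_i$ are unit vectors, the classical expansion of a plane wave gives, for $u\in\mathbb S$,
$$F_\alpha(ru)=\sum_{k\ge0}r^k\beta_k(r)Y_k(u),\qquad\beta_k(r)=\sum_{j\ge0}\frac{(-r^2/4)^j}{j!\,(k+d/2)_j}.$$
Here $(\cdot)_j$ is the rising factorial, and $Y_k$ is a spherical harmonic of degree $k$ that does not depend on $r$. For $r\le1$ we have $1/2\le\beta_k(r)\le1$. The addition theorem gives $\|Y_k\|_\infty^2\le C(k+1)^{D-1}\|Y_k\|_2^2$, with the norm taken for the uniform probability measure.

The term of degree $k$ is orthogonal on the sphere to the Taylor polynomial of $F_\alpha$ of degree $k-1$. For $r\le1$, its $L^2$ norm is therefore at most $\|\alpha\|_1/k!$. Consequently, the sum over $k>J$ has squared modulus at most
$$CJ^D\|\alpha\|_1^2/(J!)^2\le Cn\zeta_n\|\alpha\|^2.$$

For $k\le J$, put $h_k=\|Y_k\|_2^2\,e^{-4k+k^2/J}$. With $r=e^{t-2}$,
$$\psi\,r^{2k}\|Y_k\|_2^2\le h_k\,e^{-(k-Jt_+)^2/J},$$
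with equality for $0\le t\le2$. Integrating over that range and using orthogonality gives $\mathcal I(\alpha)\ge cJ^{-1/2}\sum_{k\le J}h_k$. By Cauchy-Schwarz,
$$\psi\Big|\sum_{k\le J}r^k\beta_kY_k\Big|^2\le CJ^{D-1}\Big(\sum_{k\le J}h_k\Big)\sum_{k\le J}e^{-(k-Jt_+)^2/J}\le CJ^D\,\mathcal I(\alpha).$$
Since $J^D\le Cn$, the lemma follows. ∎

**Proof of Proposition 3.2.** Let $\varphi=(\phi(x_i))_i$ be the vector of values of one feature, and set
$$G=\mathbb E[\psi(\gamma w)\varphi\varphi^T]+\zeta_nI.$$
Averaging over $\tau$ gives
$$\mathbb E_\tau(\alpha^T\varphi)^2\ge\sum_{k\ge1}a_k^2|F_\alpha(k\gamma w)|^2.$$
The density of $\gamma w$ is bounded below on the unit ball. Hence the term $k=1$ contributes at least $c\,\mathcal I(\alpha)$ to $\alpha^TG\alpha$. The other terms contribute at least $c\int|F_\alpha|^2S$, where
$$S(\xi)=\sum_{k\ge2}a_k^2k^{-d}\,\mathbf 1\{\|\xi\|\le e^{-2}k\}\ge cL^{-1}(L+\|\xi\|)^{-d-1}.$$
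The last inequality is Lemma 2.2(3) with $M=L+e^2\|\xi\|$.

We now use a compactly supported minorant, in the manner of Narcowich and Ward (1991). Choose a smooth even function $\chi(x)=\int\hat\chi(\xi)e^{\mathrm i\xi^Tx}d\xi$ supported in the unit ball, with $\hat\chi\ge0$ and $\chi(0)=1$. Rapid decay of $\hat\chi$ gives $\int_0^{1/L}s^d\hat\chi(s\xi)\,ds\le C(L+\|\xi\|)^{-d-1}$. Therefore
$$\int|F_\alpha|^2S\ge\frac cL\int_0^{1/L}\sum_{i,j}\alpha_i\alpha_j\,\chi\Big(\frac{x_i-x_j}s\Big)ds.$$
The matrix in the integrand is positive semidefinite, and its $i$-th row is the $i$-th coordinate vector whenever $r_i>s$. So the integrand is at least $\sum_{i:r_i>s}\alpha_i^2$. We conclude that
$$\alpha^TG\alpha\ge c\Big(\mathcal I(\alpha)+L^{-2}\sum_i\eta_i\alpha_i^2\Big)+\zeta_n\|\alpha\|^2.\tag{4}$$

On the other hand,
$$(\alpha^T\varphi)^2\le4|F_\alpha(\gamma w)|^2+4A^2L^{-2}\|\alpha\|_1^2,\qquad\|\alpha\|_1^2\le5n\sum_i\eta_i\alpha_i^2.$$
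By Lemma 3.1 and (4), it follows that $\psi(\gamma w)\varphi\varphi^T\preceq CnG$ for every $(w,\tau)$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) implies the following. If independent $N\times N$ matrices satisfy $0\preceq X_j\preceq RI$ and $\sum_j\mathbb EX_j=I$, then $\sum_jX_j\succeq I/2$ with probability at least $1-Ne^{-1/(8R)}$. Apply this with $R=Cn/m$ to
$$X_j=m^{-1}G^{-1/2}\big(\psi(\gamma w_j)\varphi_j\varphi_j^T+\zeta_nI\big)G^{-1/2}.$$
Since $\psi\le1$, this and (4) prove (2). For unquantized features, the same proof applies with $L^{-1}=0$ and $\eta_i=1$. ∎

### A.5 Theorem 4.1

**Preliminaries.** Write $Z_i=Z(x_i)$, and similarly $U_i$ and $H_i$. Let $P$ project onto the span of $Z_1,\dots,Z_n$, and put $v=\|(I-P)Z_0\|^2$. By the pseudoinverse formula for $\hat\theta$, there are weights $\lambda_i$, not depending on the labels, such that
$$\hat f(x_0)=\sum_{i=1}^n\lambda_iy_i,\qquad PZ_0=\sum_{i=1}^n\lambda_iZ_i.$$

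Compute $r_i$ and $\eta_i$ from all the points $x_0,\dots,x_n$, and put $\nu=nL^{-D}$. A union bound gives $\mathbb P(Lr_0\le t\mid x_0)\le C\nu t^D$. Since $D\ge2$,
$$\mathbb E\big[\eta_0^{-1}\mathbf 1\{\eta_0<1\}\mid x_0\big]\le C\nu.\tag{5}$$
If $\nu\to0$, then with probability tending to one $\sum_i1/\eta_i\le2n$ and (2) holds.

Next, let $\Pi$ project $\mathbb R^{n+1}$ onto the vectors $(p(x_i))_{i=0}^n$, where $p$ is a polynomial of degree less than $\ell$. Its rank is at most $N=C\ell^D$. Let $u=\Pi\mathbf e_0$ be its column indexed by $0$. Exchangeability gives
$$\mathbb E\|u\|^2=\mathbb Eu_0\le N/(n+1).\tag{6}$$
For a kernel matrix $W$ on these points, it also gives $\mathbb E[u^TWu]=\mathbb E\operatorname{tr}(\Pi W)/(n+1)$. The same identity holds with $\mathbf e_0-u$ and $I-\Pi$.

Expand $K(x,x')=e^{-\gamma^2}\sum_j\gamma^{2j}(x^Tx')^j/j!$. The terms with $j<\ell$ are annihilated by $I-\Pi$. The rest form a positive semidefinite kernel with diagonal at most $\gamma^{2\ell}/\ell!$. By (1), for every cutoff $M\le\infty$,
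$$\mathbb E\Big\|U_0-\sum_{i=0}^nu_iU_i\Big\|^2\le C\frac{\gamma^{2\ell}}{\ell!}+2\sum_{k\le M,\,k\ne1}a_k^2.\tag{7}$$

**Part (a), Step 1: the weights are small.** Let $\mathcal E$ be the event that
$$\Big\|\sum_{i=0}^n\alpha_iZ_i\Big\|^2\ge\frac{c_0}2\Big(\mathcal I(\alpha)+L^{-2}\sum_{i=0}^n\eta_i\alpha_i^2\Big)\quad\text{for all }\alpha.\tag{8}$$
This event is invariant under permutations of the points. By (3), $\zeta_n=o(L^{-2}/n)$, while $\sum_i1/\eta_i\le5n$ forces $\eta_i\ge1/(5n)$. For large $n$, this bound on the sum and (2) therefore imply (8). Hence $\mathbb P(\mathcal E)\to1$. On $\mathcal E$ the vectors $Z_i$ are linearly independent, so $\hat f$ interpolates.

By (3), we can choose $\ell$ and $M$ such that
$$\ell=o(n^{1/D}),\qquad\gamma^{2\ell}/\ell!=o(L^{-2}),\qquad n^{1/D}\ll M\ll L.$$
By Lemma 2.2(4), the right side of (7) is $o(L^{-2})$.

Let $W$ be the Gram matrix of the $H_i$, averaged over the features. By (1), $\mathbb E\|W\|_F^2\le CT^2(n+n^2M^{-D})\le CnT^2$, where $T\le CL^{-2}$. Thus
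$$\mathbb E\Big\|\sum_{i=0}^nu_iH_i\Big\|^2=\frac{\mathbb E\operatorname{tr}(\Pi W)}{n+1}\le CT\sqrt{N/n}=o(L^{-2}).$$
Combining the two estimates,
$$(1-u_0)Z_0-\sum_{i=1}^nu_iZ_i=H_0+R,\qquad\mathbb E\|R\|^2=o(L^{-2}).\tag{9}$$
Since $\mathbb E\|H_0\|^2=T$, equations (6) and (9) give $v=O_{\mathbb P}(L^{-2})$.

Lemma 2.3 gives $\mathbb E\|PH_0\|^2=o(L^{-2})$. Applying $P$ to (9), we obtain
$$\mathbb E\Big\|\sum_{i=1}^n\big((1-u_0)\lambda_i-u_i\big)Z_i\Big\|^2=o(L^{-2}).$$
Together with (8) and (6), this yields
$$\sum_{i=1}^n\eta_i\lambda_i^2\to0\quad\text{in probability}.\tag{10}$$

**Step 2: stability.** Fix $B_0$, on which constants may now depend, and define
$$\mathcal A=\mathcal E\cap\{v\le B_0L^{-2}\eta_0\}.$$
By Step 1 and (5), $\liminf_n\mathbb P(\mathcal A)$ tends to one as $B_0\to\infty$. It therefore suffices to prove, for each $B_0$, that
$$\mathbb E\big[\mathbf 1_{\mathcal A}(\hat f(x_0)-f^*(x_0))^2\big]\to0.\tag{11}$$

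Let $\Gamma$ be the Gram matrix of $Z_0,\dots,Z_n$. We have $\Gamma(1,-\lambda)^T=v\mathbf e_0$. On $\mathcal E$, every $z\in\mathbb R^{n+1}$ thus satisfies
$$z_0-\sum_{i\ge1}\lambda_iz_i=v(\Gamma^{-1}z)_0.$$
Moreover, (8) gives $\Gamma\succeq cL^{-2}\operatorname{diag}(\eta_i)$, so
$$\sum_i\eta_i(\Gamma^{-1}z)_i^2\le CL^2z^T\Gamma^{-1}z\le CL^4\sum_iz_i^2/\eta_i.$$
Suppose that $z$ is a function of the $n+1$ samples whose coordinates are permuted along with them. Exchangeability then gives
$$\begin{aligned}\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(z_0-\sum_{i\ge1}\lambda_iz_i\Big)^2\Big]&\le CL^{-4}\,\mathbb E\big[\mathbf 1_{\mathcal E}\eta_0(\Gamma^{-1}z)_0^2\big]\\&\le\frac C{nL^2}\,\mathbb E\big[\mathbf 1_{\mathcal E}z^T\Gamma^{-1}z\big]\le C\,\mathbb E[z_0^2/\eta_0].\end{aligned}\tag{12}$$

**Step 3: the signal.** Consider the functions
$$p(x)=\operatorname{Re}\int_{\|\xi\|\le e^{-2}}q(\xi)e^{\mathrm i\xi^Tx}d\xi$$
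with complex $q\in L^2$. They are dense in $L^2(\mu)$. Indeed, if $f$ is orthogonal to all of them, then the Fourier transform of $f\mu$ is entire and vanishes on a ball, so $f=0$.

For $z_i=p(x_i)$ we have $(\alpha^Tz)^2\le\|q\|_2^2\,\mathcal I(\alpha)$ for all $\alpha$. Hence $z^T\Gamma^{-1}z\le C\|q\|_2^2$ on $\mathcal E$, and the left side of (12) is $O(1/n)$. For $z_i=(f^*-p)(x_i)$, it is at most $C\|f^*-p\|_{L^2(\mu)}^2$, by (5). Letting $p$ approach $f^*$, we find
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(f^*(x_0)-\sum_{i\ge1}\lambda_if^*(x_i)\Big)^2\Big]\to0.$$

**Step 4: the noise.** Put $\epsilon_i=y_i-f^*(x_i)$ and $\sigma^2(x)=\operatorname{Var}(y\mid x)$. Fix $t>0$ and let
$$z_i=\epsilon_i\mathbf 1\{\eta_i<1\text{ or }\sigma^2(x_i)>t\}.$$
By (12), (5) and $z_0^2\le z_0^2/\eta_0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(\sum_{i\ge1}\lambda_iz_i\Big)^2\Big]\le C\nu+C\,\mathbb E\big[\sigma^2(x)\mathbf 1\{\sigma^2(x)>t\}\big].$$
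Given the points and features, $\sum_{i\ge1}\lambda_i(\epsilon_i-z_i)$ is centered, with variance at most $t\sum_{i\ge1}\eta_i\lambda_i^2$. On $\mathcal A$, inequality (8) with $\alpha=(1,-\lambda)$ bounds $\sum_{i\ge1}\eta_i\lambda_i^2$ by a constant. By (10) and bounded convergence, this part contributes $o(1)$. Letting $n\to\infty$ and then $t\to\infty$ proves (11), and hence part (a).

**Part (b).** Given the points and features, $\hat f(x_0)-f^*(x_0)$ is normal with variance $\sigma^2\|\lambda\|^2$. So it suffices to show that $\mathbb P(\|\lambda\|\ge c)\ge c$ along a subsequence. After passing to a subsequence, one of the following two cases occurs.

**Case 1: too few bits.** Put $h=n^{-1/D}$, and suppose that $L\le B/h$ for a constant $B\ge1$. Let $P'$ project onto the span of $Z_2,\dots,Z_n$, and put $v'(x)=\|(I-P')Z(x)\|^2$. We first show that, for some $c_1>0$ and all large $n$,
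$$\mathbb P\big(v'(x_1)\ge c_1h/L\big)\ge c_1.\tag{13}$$

Take a constant $t\ge B$, and set $M=t/h\ge L$ and $r=ht^{-3/2}\le1/L$. Let $(x,x')$ be a uniformly rotated pair of points at distance $r$, independent of everything else, and put $Y=Z(x)-Z(x')$.

By Lemma 2.2(2), $\mathbb E\|Y\|^2\ge cr/L$. With $s\sim N(0,\gamma^2r^2)$,
$$\operatorname{Var}\|Y\|^2\le\frac Cm\,\mathbb E\big[(|s|+1/L)^2\omega(s)\big]\le\frac{Cr}{mL^3}.$$
Since $mLr\to\infty$, we have $\|Y\|^2\ge c_2r/L$ with probability tending to one, where $c_2$ does not depend on $t$.

Split $Y$ at the harmonic $M$. Formula (1) and Lemmas 2.2(3) and 2.3 give
$$\mathbb E\|P'Y\|^2\le\frac{Cr^2M}L+\frac C{LM}\sqrt{t^{-D}+n/m}\le\frac{Cr}L\big(t^{-1/2}+o(1)\big),$$
where we used $D\ge2$ and $C$ does not depend on $t$.

Fix $t$ large. With probability at least $1/2$, we then have $\|(I-P')Y\|^2\ge c_2r/(2L)$, and so $\max(v'(x),v'(x'))\ge c_2r/(8L)$. Both $x$ and $x'$ are uniform, and the density of $\mu$ is bounded below. This proves (13).

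Now define
$$\mathcal B_1=\Big\{v'(x_1)\ge\frac{c_1h}L,\quad\|Z_0-Z_1\|^2\le\frac{c_1h}{16L}\Big\},$$
and let $\delta\le1/B$. By (13) and the independence of $x_0$, the probability that $\|x_0-x_1\|\le\delta h$ and the first condition holds is at least $cc_1\delta^D/n$. By Lemma 2.2(2) and Markov's inequality given $x_0,x_1$, the probability that $\|x_0-x_1\|\le\delta h$ and the second condition fails is at most $C\delta^{D+1}/(c_1n)$. Choosing $\delta$ small gives $\mathbb P(\mathcal B_1)\ge c/n$.

Define $\mathcal B_i$ by exchanging the indices $1$ and $i$. These events are disjoint. Indeed, on $\mathcal B_i\cap\mathcal B_j$ we would have $\|Z_i-Z_j\|^2\le c_1h/(4L)$, contradicting the first condition in $\mathcal B_i$.

Finally, $P(Z_0-Z_1)=(\lambda_1-1)Z_1+\sum_{i\ge2}\lambda_iZ_i$, so
$$(\lambda_1-1)^2v'(x_1)\le\|Z_0-Z_1\|^2.$$
Thus $\lambda_i\ge3/4$ on $\mathcal B_i$. Summing over $i$ gives $\mathbb P(\|\lambda\|\ge3/4)\ge c$.

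**Case 2: too many bits.** Suppose that $b\ge\beta n^{1/D}\log n$ for a constant $\beta>0$. Take $\ell=\lfloor\delta n^{1/D}\rfloor$, with $\delta\le1$ so small that $N\le(n+1)/20$ and $L^{-2}\le\ell^{-\ell}$.

With $M=\infty$, the right side of (7) is at most $C^\ell\ell^{-\ell}$. By (6), $\mathbb P(u_0>1/2)\le1/10$. Hence $v\le\ell^{-0.9\ell}$ with probability at least $0.9-o(1)$. Also $\zeta_n\le\ell^{-\ell}$ for large $n$, and (2) holds with probability tending to one because $\nu\to0$.

Work on these events, and suppose that $\|\lambda\|\le1$. For $\alpha=(1,-\lambda)$, Lemma 3.1 and (2) give
$$\sup_{\|\xi\|\le e^{-2}}|F_\alpha(\xi)|\le\sqrt{Cn(v+\zeta_n)}\le\ell^{-0.4\ell}.\tag{14}$$

We test (14) against a function concentrated near $x_0$. Let $q=\lfloor\ell/(10D)\rfloor$, and define a polynomial $\Psi$ of degree at most $\ell/10$ by
$$\Psi(\cos\vartheta)=\Big(\frac{\sin(q\vartheta/2)}{q\sin(\vartheta/2)}\Big)^{2D}.$$
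Then $\Psi(1)=1$, and $0\le\Psi(s)\le\min\{1,(q^2(1-s)/2)^{-D}\}$ on $[-1,1]$. Expanding in Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C^\ell$.

With $\kappa=e^{-2}/\ell$, put
$$p(x)=\Psi\big(\sin(\kappa x_0^Tx)/\sin\kappa\big).$$
This is a linear combination of plane waves with frequencies of norm at most $e^{-2}$. The absolute values of its coefficients sum to at most $C^\ell(\sin\kappa)^{-\ell/10}\le\ell^{0.2\ell}$. Since $p(x_0)=1$, (14) yields $\sum_{i\ge1}\lambda_ip(x_i)\ge1/2$ for large $n$.

Since $1-\sin(\kappa s)/\sin\kappa\ge(1-s)/2$ on $[-1,1]$, we have
$$0\le p(x)\le\min\{1,C(q\|x-x_0\|)^{-2D}\}.$$
It follows that $\mathbb E\sum_{i\ge1}p(x_i)^2\le Cnq^{-D}\le C_\delta$. By Markov's inequality, this sum is at most $10C_\delta$ with probability at least $0.9$. Cauchy-Schwarz now gives
$$\mathbb P\Big(\|\lambda\|\ge\min\{1,(40C_\delta)^{-1/2}\}\Big)\ge0.8-o(1).$$
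This completes part (b). ∎

### A.6 Theorem 4.2

Let $\eta_i'$ be computed from the training points alone, and put $\ell=\lceil3Dn^{1/D}/\log n\rceil$. Let $\mathcal G$ be the event, determined by the training sample and the features, on which the following hold:

1. Inequality (8) holds for the training points with weights $\eta_i'$. Also $\sum_i1/\eta_i'\le2n$ and $\sum_iy_i^2/\eta_i'\le(\mathbb Ey^2+1)n$.
2. Every point of $\mathbb S$ is within geodesic distance $1/(2\ell)$ of a training point.
3. We have $m^{-1}\sum_j(\gamma\|w_j\|)^{2\ell}/(\ell!)^2\le L^{-2}$.

Each holds with probability tending to one. For item 1, use Proposition 3.2, (5) and the law of large numbers. For item 2, a covering argument bounds the failure probability by $C\ell^De^{-cn/\ell^D}\to0$. For item 3, the expectation of the left side is at most $C^\ell/\ell!=o(L^{-2})$, because $b\le n^{1/D}$.

We use the norming set argument of Jetter et al. (1999). On $\mathcal G$, Bernstein's inequality on great circles gives $\sup_{\mathbb S}|p|\le2\max_{i\ge1}|p(x_i)|$ for polynomials $p$ of degree less than $\ell$. By Hahn-Banach, each $x\in\mathbb S$ admits a vector $u$ with $\|u\|_1\le2$ and $p(x)=\sum_{i\ge1}u_ip(x_i)$ for all such $p$. Taylor expansion of the cosine gives
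$$\Big|\phi_j(x)-\sum_{i\ge1}u_i\phi_j(x_i)\Big|\le3\sqrt2\Big(\frac AL+\frac{(\gamma\|w_j\|)^\ell}{\ell!}\Big).$$
By item 3, $\|Z(x)-\sum_{i\ge1}u_iZ_i\|\le C/L$. Item 1 gives $\|\hat\theta\|^2\le CL^2n$ and $\max_i y_i^2\le Cn$. Consequently, on $\mathcal G$,
$$v\le CL^{-2},\qquad\sup_x|\hat f(x)|^2\le Cn.\tag{15}$$

We claim that $\mathbb P(\mathcal G\setminus\mathcal A)=o(1/n)$ when $B_0$ is a large enough constant. First, $\mathbb P(\eta_0<1/n)\le C\nu n^{-D}=o(1/n)$. Next, put
$$V_i=\frac{\mathbf 1\{1/n\le L\|x_i-x_0\|<1\}}{L\|x_i-x_0\|}.$$
Given $x_0$, these variables are independent, with means at most $CL^{-D}$ and second moments at most $CL^{-D}\log n$. Thus $\mathbb P(\sum_iV_i>n)\le C(\log n)/n^2$. On $\mathcal G$, outside these two exceptional events,
$$\sum_{i=0}^n1/\eta_i\le\sum_{i=1}^n1/\eta_i'+1+2\sum_iV_i\le5n.$$
Proposition 3.2 and $m\gg n\log n$ now give $\mathbb P(\mathcal G\setminus\mathcal E)=o(1/n)$.

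It remains to bound $v$. If $\eta_0=1$, use (15). If $1/n\le\eta_0<1$, let $x_i$ be the training point nearest to $x_0$, so that $v\le\|Z_0-Z_i\|^2$. Condition on the points and split each feature into its cosine and its rounding error.

- By a chi-squared tail bound, the cosines contribute at most $Cr_0^2\le CL^{-2}\eta_0$, except with probability $e^{-cm}$.
- The squared differences of the rounding errors are i.i.d. in $[0,CL^{-2}]$, with mean at most $CL^{-2}\eta_0$ by Lemma 2.2(2). By Chernoff's bound, their average is at most $CL^{-2}\eta_0$, except with probability $e^{-cm\eta_0}\le e^{-cm/n}$.

This proves the claim. Together with (11) and (15), it gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int(\hat f-f^*)^2d\mu\Big]\le o(1)+Cn\,\mathbb P(\mathcal G\setminus\mathcal A)+2\,\mathbb E\big[f^*(x_0)^2\mathbf 1_{\mathcal G\setminus\mathcal A}\big]\to0.$$
Since $\mathbb P(\mathcal G)\to1$, the theorem follows. ∎

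### A.7 Theorem 4.3

Attach to each point the random numbers used to round its features. The enlarged samples are still i.i.d. Write $Z=U+H$, where now $U$ is the unquantized feature vector and $H$ is the rounding error. Set every $\eta_i=1$, so that the left side of (5) vanishes and $\nu$ may be replaced by zero.

Given the locations and all $(w_j,\tau_j)$, the individual rounding errors are independent, centered and bounded by $C/L$. In a grid cell $[s,t]$, the error at $z$ has variance $(z-s)(t-z)$. The cosine has the arcsine law for every fixed $w$, with density at least $1/\pi$. So $T=\mathbb E\|H_0\|^2$ lies between $cL^{-2}$ and $CL^{-2}$, and
$$\mathbb E\big[(\alpha^T\varphi)^2\mid w,x_0,\dots,x_n\big]=|F_\alpha(\gamma w)|^2+T\|\alpha\|^2.$$
This gives (4) directly. The rest of the proof of Proposition 3.2 is unchanged.

The expected Gram matrix of the $H_i$ is $W=TI$, and $\mathbb E\langle H_0,H_1\rangle^2\le CL^{-4}/m$. The trace argument of Lemma 2.3 therefore gives
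$$\mathbb E\|PH_0\|^2\le CL^{-2}\sqrt{n/m}.$$
Finally, (7) holds for $U$ with right side $C\gamma^{2\ell}/\ell!$, and for $Z$ with $T$ added.

These are all the properties of the quantizer used in Steps 1-4 and Case 2 of Section A.5, and none of them now requires $L/n^{1/D}\to\infty$. Steps 1-4 give interpolation and consistency when $b=o(n^{1/D}\log n)$. Case 2 gives inconsistency under Gaussian noise otherwise. ∎
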